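# SMOOTHING TRUST-REGION METHODS WITHOUT DERIVATIVES: SHARP WORST CASE COMPLEXITY AND THE CASE OF SMALL SMOOTHING PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a globally Lipschitz function with initial optimality gap at most $D$, accessed through exact values of a smoothing function $\tilde f(x,\mu)$. We assume that $\tilde f$ is $G$-Lipschitz in each argument, that its gradient is $(G/\mu)$-Lipschitz, and that $G$ and $D$ are known. The goal is to reach $\mu\le\xi$ and $\|\nabla\tilde f(x,\mu)\|\le\epsilon$, where $\xi\le D/G$ and $\epsilon\le G$. With $\kappa=G/\epsilon$ and $T=GD/(\xi\epsilon^2)$, existing methods need $\mathcal O(nT)$ evaluations in dimension $n$.

We show that a deterministic trust-region method with recursive extrapolation needs $\mathcal O(nT\,2^{-\sqrt{\log_2T}/(400\kappa)})$ evaluations. For fixed $\epsilon$, this is linear in $n$ and sublinear in $1/\xi$. A second method is polylogarithmic in $1/\xi$, but exponential in $n$.

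Conversely, when $n$ and $\kappa$ exceed an absolute constant and $\log T\le c\,n\log(1+\kappa^2/n)$, every randomized method needs $\Omega(nT)$ evaluations. In particular, for $\xi=\epsilon$, $G=D=1$, and such $n$, the complexity is $\Theta(n\epsilon^{-3})$ for all small $\epsilon$.

**Keywords:** Trust-region methods, derivative-free optimization, worst case complexity, non-smoothness, smoothing, lower bounds.

**AMS Subject Classification:** 90C30, 90C56, 90C60.

## 1. Introduction

**1.1. Smoothing trust-region methods for DFO.** In derivative-free optimization (DFO), the cost of a method is the number of function values it requests. A non-smooth objective $f$ can be handled by applying a method for smooth problems to an approximation $\tilde f(\cdot,\mu)$. The gradient of this approximation typically has a Lipschitz constant of order $1/\mu$, so the cost grows as $\mu$ decreases.

Garmanjani, Júdice, and Vicente [6] analyzed this approach for trust-region methods, following the work on direct search in [7]. For smooth functions they obtained a worst case complexity (WCC) of $\mathcal O(n^2\epsilon^{-2})$ evaluations. For non-smooth ones they proved [6, Section 4.4] that
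$$\mathcal O\big(n^{5/2}[\,|\log\epsilon|+\log n\,]\,\epsilon^{-3}\big)\tag{1}$$
evaluations bring both $\mu$ and $\|\nabla\tilde f(x,\mu)\|$ below $\epsilon$.

**1.2. Worst case complexity in DFO.** For an $L$-Lipschitz gradient and an initial gap $D$, the smooth bound is now $\mathcal O(nLD\epsilon^{-2})$. See Nesterov and Spokoiny [12] for random search, and [3, 4] for trust-region methods with cost $\mathcal O(n\epsilon^{-2})$. Applied to $\tilde f(\cdot,\xi)$ with $L=G/\xi$, this gives $\mathcal O(nT)$, where $T=GD/(\xi\epsilon^2)$. We take this bound, which already improves on (1), as the one to beat.

The first-order lower bound $\Omega(LD\epsilon^{-2})$ is due to Carmon, Duchi, Hinder, and Sidford [2]. Zhou, Liu, and Suzuki [17] proved it in every dimension $n\ge7$. Ou, Paudice, and Wang [13] reached $n=6$, up to logarithms. These results have no factor $n$ and concern classes with no prescribed bound on the gradient.

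For exact values of $G$-Lipschitz functions, Xia and Yuan [16] proved the lower bound $\Omega(nB)$, where $B=\min\{LD,G^2\}\epsilon^{-2}$, provided $n\gtrsim B\log B$. See also [14] for deterministic methods. In the smoothing problem one has $LD\ge G^2$, so this bound does not grow as $\xi\to0$. They also ask whether linear dependence on the gap becomes optimal above some dimension.

**1.3. The contribution of this paper.** We study when the bound $\mathcal O(nT)$ can be improved. We use exact values, a global bound $G$ on the gradients, and known constants (Assumption 4.1). This is more than is assumed in [6]. Write $\kappa=G/\epsilon$.

First, we give a deterministic trust-region method with cost
$$\mathcal O\big(nT\,2^{-\sqrt{\log_2T}/(400\kappa)}\big).$$
This is never worse in order than $nT$, and it is $o(nT)$ when $\log T/\kappa^2\to\infty$. A simpler method has cost $(C\kappa\log 2T)^{n+1}$. Both bounds also hold for smooth functions with bounded gradient, with $T=LD\epsilon^{-2}$.

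Second, we prove that $\Omega(nT)$ evaluations are necessary when $n$ and $\kappa$ exceed an absolute constant and $\log T\le c\,n\log(1+\kappa^2/n)$. The method may be randomized and may query every smoothing level. For such $n$, this makes $\Theta(n\epsilon^{-3})$ the sharp form of (1).

Together, these results locate the value of $\log T$ at which $nT$ ceases to be optimal. Its order is $\kappa^2$ for $n\ge\kappa^2$, and $n\log\kappa$ for $n\le\kappa^{1.9}$. In between, it is determined within a factor $\mathcal O(\log\kappa)$. For exact values this addresses the question in [16]: with $\kappa$ fixed, linear dependence on the gap is optimal over a long initial range, but in no dimension is it optimal for all gaps.

Several ideas are borrowed.

- The extrapolation is the pattern move of Hooke and Jeeves [9]. Its analysis uses the principle, familiar from Jones [10], that a rectifiable curve cannot bend at all scales.
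- The second method is a discrete form of Ekeland's argument [5], related to trapping [1].
- Hiding a descending channel goes back to Vavasis [15]. Nested platforms around a random channel, with polynomially separated scales, appear in [17]; see also [13].
- Exact values are reduced to linear measurements in [16].

The new parts are the extrapolation rule and its analysis, and a hard instance that stays hidden under a gradient bound and at all smoothing levels.

Section 2 describes one trust-region iteration. Sections 3 and 4 give the upper bounds in the smooth and non-smooth cases. Section 5 proves the lower bound, and Section 6 concludes. Norms are Euclidean, and the constants in $\mathcal O$, $\Omega$, and $\Theta$ are absolute.

## 2. Models and trust-region steps

**Assumption 2.1.** *The function $\phi:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, $\|\nabla\phi\|\le G$ everywhere, and $\phi(x_0)-\inf\phi\le D$. The constants $L,G,D$ are known. Moreover, $\kappa=G/\epsilon\ge1$ and $T=LD\epsilon^{-2}\ge1$.*

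**Algorithm 2.1. One iteration at $x$ with radius $\Delta\le\bar\Delta=\epsilon/(6L)$**

**Step 1 (model gradient):** Compute the forward-difference gradient $g$ with increment $\epsilon/(2L\sqrt n)$. If $\|g\|\le3\epsilon/4$, stop the whole computation and output $x$.

**Step 2 (step calculation):** Let $m(s)=g^\top s+\frac12s^\top Hs$, for any symmetric $H$ with $\|H\|\le L$. Move to $x+s$, where $\|s\|\le\Delta$ and $m(s)\le m(-\Delta g/\|g\|)$.

The following estimate is standard.

**Lemma 2.1.** *Let Assumption 2.1 hold. An iteration uses $n+1$ evaluations. It either outputs $x$ with $\|\nabla\phi(x)\|\le\epsilon$ or decreases $\phi$ by at least $\epsilon\Delta/4$.*

*Proof:* The increment gives $\|g-\nabla\phi(x)\|\le\epsilon/4$, which justifies stopping. Otherwise $g^\top s\le-\frac34\epsilon\Delta+L\Delta^2$. Hence $\phi(x+s)-\phi(x)\le-\frac12\epsilon\Delta+\frac32L\Delta^2\le-\frac14\epsilon\Delta$. ∎

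## 3. WCC in the smooth case

**3.1. The algorithm.** In Sections 3.1 and 3.2 we measure lengths in units of $\bar\Delta$ and values in units of $\epsilon\bar\Delta/4$. Then $\phi$ is $4\kappa$-Lipschitz and its initial gap is at most $24T$. An iteration with radius $\Delta\le1$ that does not stop decreases $\phi$ by at least $\Delta$.

Set $K=\log_2(25T)$. The *slack* of a displacement $v$ for a target decrease $d\in[1,25T]$ is
$$e(d,v)=2+\frac{\log_2d}{K}-\frac{\|v\|^2}{d^2}.$$

**Algorithm 3.1. Trust-region method with extrapolation, Descend$(x,d)$**

**Step 1 (small target):** If $d\le50K$, take $\lceil d\rceil$ iterations of Algorithm 2.1 with radius $d/\lceil d\rceil$ and return the last point.

**Step 2 (first half):** Set $y=\mathrm{Descend}(x,d/2)$, $v_1=y-x$, and $\eta=e(d/2,v_1)/50$.

**Step 3 (extrapolation):** If $\phi(y)-\phi(y+v_1)\ge(\frac12-\eta)d$, return $\mathrm{Descend}(y+v_1,\eta d)$. Otherwise return $\mathrm{Descend}(y,d/2)$.

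An accepted extrapolation saves iterations. A rejected one forces the two displacements to differ, which increases the slack and makes later tests easier to pass.

**3.2. Worst case complexity.** Put $\vartheta=1/(400\kappa\sqrt K)$.

**Lemma 3.1.** *Let Assumption 2.1 hold and let $1\le d\le25T$. The recursive calls of $\mathrm{Descend}(x,d)$ have targets in $[1,d/2]$. If the call returns $x+v$, then it decreases $\phi$ by at least $d$, its slack $e=e(d,v)$ lies in $[1/K,3]$, and it takes at most $3d^{1-\vartheta}\sqrt e$ iterations.*

*Proof:* We use induction on $\lceil\log_2d\rceil$. The bound $e\le3$ is immediate.

In Step 1 the decrease is at least $d$ and $\|v\|\le d$, so $e\ge1$. Also $\lceil d\rceil\le2(50K)^\vartheta d^{1-\vartheta}\le3d^{1-\vartheta}$.

Let $d>50K$. Denote the displacements of the two recursive calls by $v_1,v_2$ and their slacks by $e_1,e_2$. Since $1/K\le e_1\le3$, we have $1\le\eta d\le0.06d$. In both branches of Step 3 the decreases add up to at least $d$.

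Suppose the extrapolation is accepted. Then $v=2v_1+v_2$. Nonnegativity of the slacks gives $2\|v_1\|\le\sqrt3d$ and $\|v_2\|\le\sqrt3\eta d$. Thus $\|v\|^2/d^2\le4\|v_1\|^2/d^2+7\eta$, and
$$e\ge0.86e_1+1/K.$$
Since $\eta^{1-\vartheta}\le\sqrt\eta$, the number of iterations is at most
$$3d^{1-\vartheta}\big(2^{\vartheta-1}\sqrt{e_1}+\sqrt{3\eta}\big)\le3d^{1-\vartheta}\cdot0.76\sqrt{e_1}\le3d^{1-\vartheta}\sqrt e.$$

Suppose it is rejected. Then $\phi(y+v_1)-\phi(y+v_2)>\eta d$, so $\|v_1-v_2\|\ge\eta d/(4\kappa)$. Let $\bar e=(e_1+e_2)/2$. The parallelogram identity and the arithmetic-geometric mean inequality give
$$e=\bar e+\frac1K+\frac{\|v_1-v_2\|^2}{d^2}\ge\bar e+\frac{\eta}{2\kappa\sqrt K}=\bar e+4\vartheta e_1.$$
The equality also shows that $e\ge1/K$. The number of iterations is at most $3d^{1-\vartheta}\sqrt Q$, where
$$Q=4^\vartheta\Big(\frac{\sqrt{e_1}+\sqrt{e_2}}2\Big)^2\le(1+2\vartheta)\frac{\bar e+\sqrt{e_1e_2}}2.$$
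If $e_1\ge\bar e/2$, then $Q\le(1+2\vartheta)\bar e\le e$. Otherwise $\sqrt{e_1e_2}\le\frac{\sqrt3}2\bar e$, and $Q\le\bar e\le e$. ∎

**Theorem 3.1.** *Let Assumption 2.1 hold. The call $\mathrm{Descend}(x_0,25T)$ outputs a point whose gradient has norm at most $\epsilon$, in the original units, after at most*
$$150(n+3)\,T\,2^{-\sqrt{\log_2(25T)}/(400\kappa)}$$
*function evaluations.*

*Proof:* The target exceeds the gap, so the call cannot return. It is therefore interrupted by the stopping test, and Lemma 2.1 applies.

We claim that an interrupted call with target $d$ takes at most $6d^{1-\vartheta}$ iterations. This is clear in Step 1. Otherwise the call contains one interrupted call and at most one completed call, with targets at most $d/2$. By induction and Lemma 3.1, it takes at most $(6+3\sqrt3)(d/2)^{1-\vartheta}\le6d^{1-\vartheta}$ iterations.

Each extrapolation test uses two evaluations, which we charge to the iteration that follows it. Now take $d=25T=2^K$. ∎

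**3.3. Low dimension.** When $n$ is small, much more can be saved.

**Theorem 3.2.** *Let Assumption 2.1 hold and put $J=\lceil\log_2(8T)\rceil$. A deterministic method finds $x$ with $\|\nabla\phi(x)\|\le\epsilon$ using at most $J(1+16\kappa J)^n$ evaluations.*

*Proof:* Put $E_k=2^{-k}D$ and $\epsilon_k=k\epsilon/(2J)$. We construct $x_0,\dots,x_J$ such that
$$\phi(x)+\epsilon_k\|x-x_k\|\ge\phi(x_k)-E_k\quad\text{for all }x.\tag{2}$$
This holds for $k=0$.

Given (2), the $2G$-Lipschitz function $\phi+\epsilon_{k+1}\|\cdot-x_k\|$ attains its global minimum within distance $2JE_k/\epsilon$ of $x_k$. That ball has an $E_k/(4G)$-net with at most $(1+16\kappa J)^n$ points. Let $x_{k+1}$ be the best point of the net. Its value is within $E_{k+1}$ of the minimum, so the triangle inequality gives (2) for $k+1$.

If $\|\nabla\phi(x_J)\|>\epsilon$, a steepest-descent step of length $\epsilon/(2L)$ decreases $\phi$ by more than $3\epsilon^2/(8L)$. This contradicts (2), because $\epsilon_J=\epsilon/2$ and $E_J\le\epsilon^2/(8L)$. ∎

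## 4. Smoothing trust-region methods

**4.1. Smoothing functions.** We now allow $f$ to be non-smooth.

**Assumption 4.1.** *There are known constants $G,D$ and a function $\tilde f:\mathbb R^n\times[0,\infty)\to\mathbb R$, with $\tilde f(\cdot,0)=f$, such that:*

1. *for $\mu>0$, the gradient $\nabla\tilde f(\cdot,\mu)$ exists, is bounded in norm by $G$, and is $(G/\mu)$-Lipschitz;*
2. *$|\tilde f(x,\mu)-\tilde f(x,\mu')|\le G|\mu-\mu'|$ for all $x,\mu,\mu'$;*
3. *$f(x_0)-\inf f\le D$.*

Such an $\tilde f$ is a smoothing function in the sense of [6, Definition 4.1]. For example, $\sqrt{\|x\|^2+\mu^2}$ satisfies the first two conditions with $G=1$.

Let $0<\epsilon\le G$ and $0<\xi\le D/G$. A *solution* is a pair $(x,\mu)$ with $0<\mu\le\xi$ and $\|\nabla\tilde f(x,\mu)\|\le\epsilon$. An evaluation returns $\tilde f(x,\mu)$ for any chosen $x$ and $\mu\ge0$. From now on,
$$\kappa=\frac G\epsilon,\qquad T=\frac{GD}{\xi\epsilon^2}\ge\kappa^2.$$

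**4.2. Worst case complexity.**

**Theorem 4.1.** *Under Assumption 4.1, a deterministic method finds a solution using*
$$\mathcal O\Big(\min\Big\{nT\,2^{-\sqrt{\log_2T}/(400\kappa)},\ \big(17\kappa\lceil\log_2(24T)\rceil\big)^{n+1}\Big\}\Big)$$
*evaluations.*

*Proof:* The function $\phi=\tilde f(\cdot,\xi)$ satisfies Assumption 2.1 with $L=G/\xi$ and gap at most $D+2G\xi\le3D$. Apply the better of Theorems 3.1 and 3.2. ∎

## 5. A lower bound for smoothing methods

Write $m=n-1$ and split $\mathbb R^n=\mathbb R\times\mathbb R^m$. The first coordinate is called *time*. The hard function decreases forward in time along a random curve, and backward in time inside nested tubes around that curve.

Throughout, $A$ is a sufficiently large absolute constant and $\rho_0=A^{1/100}$. We use inequalities such as $4/\rho_0\le1/8$ without comment. We assume $m\ge24A^2$ and fix parameters $S,R,\Gamma>0$ satisfying
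$$S\ge A^2,\qquad R\ge\rho_0,\qquad R^{13}\log S\le\Gamma^2,\qquad S\le R^{m/100}.\tag{3}$$

**5.1. Envelopes.** A *marked point* is a location $p\in\mathbb R^n$ together with a height $h(p)$. One location may carry several heights. A *landscape* is the union of a compact set of marked points and the ray $\{(\sigma,0):\sigma\le0\}$, marked with heights $-\sigma$.

For $\Lambda\ge1$, let $\psi_\Lambda(v)=\|v\|^2/(2\Lambda)$ if $\|v\|\le8\Gamma\Lambda$, and $\psi_\Lambda(v)=8\Gamma\|v\|-32\Gamma^2\Lambda$ otherwise. We also regard $\psi_\Lambda$ as a function of $\|v\|$. Following Lasry and Lions [11], the *envelope* $F$ of a landscape $\mathcal P$ is defined by
$$U(z)=\min_{p\in\mathcal P}\{h(p)+\psi_\Lambda(z-p)\},\qquad F(x)=\max_z\{U(z)-\|z-x\|^2/\Lambda\}.$$
Since $U-\|\cdot\|^2/(2\Lambda)$ is concave, the maximizer $z=z(x)$ is unique. A marked point is *active for $x$* if it attains the minimum defining $U(z(x))$.

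**Lemma 5.1.** *(a) The gradient $\nabla F(x)=2(z-x)/\Lambda$ is a convex combination of the vectors $\nabla\psi_\Lambda(z-p)$ with $p$ active. It is bounded in norm by $8\Gamma$ and is $(2/\Lambda)$-Lipschitz. Moreover, $\|z-x\|\le\frac12\max_{p\text{ active}}\|z-p\|$.*

*(b) If $\mathcal P'\subseteq\mathcal P$ is a landscape with envelope $F'$, then $F'\ge F$. Equality holds at $x$ if $\mathcal P'$ contains all points active for $x$.*

*Proof:* Locally, the minimum is over a compact set. The subdifferential of a maximum of a compact, continuous family of differentiable convex functions is the convex hull of the active gradients [8, Section VI.4.4]. Apply this to $\|\cdot\|^2/(2\Lambda)-U$. It shows that $z$ is the maximizer exactly when $2(z-x)/\Lambda$ lies in the stated convex hull. This condition and the value $U(z)$ are unchanged when inactive points are removed, which proves (b).

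Uniqueness of $z$ gives the gradient formula. If $v,v'$ are the gradients at $x,x'$, concavity gives $(v-v')^\top(z-z')\le\|z-z'\|^2/\Lambda$. Substituting $z-z'=x-x'+\Lambda(v-v')/2$ yields $\|v-v'\|\le2\|x-x'\|/\Lambda$. The other claims follow from $\|\nabla\psi_\Lambda(v)\|=\min\{8\Gamma,\|v\|/\Lambda\}$. ∎

**5.2. The hard functions.** For $r\ge0$, put $\bar r=\max\{r,A\}$ and
$$\rho(r)=\min\{R,\bar r^{1/100}\},\qquad\lambda(r)=\min\{\Gamma,\bar r^{1/3}\}.$$
With $\rho$ and $\lambda$ evaluated at $r$, define the increasing functions
$$\nu(r)=\frac r\rho,\qquad w(r)=\frac{r\rho^4}\lambda,\qquad b(r)=\frac{r\rho^{9/2}}\lambda,\qquad\alpha(r)=\frac{r\rho^5}\lambda.$$
They satisfy $\nu(r/2)\ge\nu(r)/2$ and $\alpha(\theta r)\le\theta^{2/3}\alpha(r)$ for $0\le\theta\le1$. By (3),
$$\rho^6/\lambda\le\max\{R^6/\Gamma,\ \bar r^{-1/4}\}\le\rho_0^{-1/2}.\tag{4}$$
Almost everywhere we have $\alpha'\le2\rho^5/\lambda$ and $b'\le1/20$.

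We build a tree of time intervals, called *blocks*, with root $[0,S]$. Consider a block $[s,s+\ell]$. While $\nu(\ell)\ge A$, create the child $[s+\ell-\nu(\ell),s+\ell]$ and replace $\ell$ by $\ell-\nu(\ell)$. Subdivide each child in the same way.

Number the blocks $[s_i,e_i]$, of lengths $\ell_i$, so that $0=s_0<\dots<s_M$, and put $s_{M+1}=S$. Every right endpoint other than $S$ starts a block. Hence $[s_i,s_{i+1}]$ is the initial part of block $i$ left uncovered by its children, and
$$A\le s_{i+1}-s_i\le A\rho_0^2,\qquad e_i\ge s_{i+1},\qquad M\ge S/A^2.\tag{5}$$
The *age* of block $i$ at time $\sigma$ is $\sigma-s_i$. For $k=1,\dots,4$, let $I_i^k=[s_i,e_i+k\nu(\ell_i)]$.

**Lemma 5.2.** *(a) If $i<j$ and $\sigma\in I_i^4\cap I_j^4$, then $\sigma-s_j\le4\nu(\sigma-s_i)\le(\sigma-s_i)/8$.*

*(b) If $j\ge1$, $\sigma\in I_j^2$, and $r\ge\max\{\sigma-s_j,\nu(A)\}$, then some $k<j$ satisfies $\sigma\in I_k^1$ and $\sigma-s_k\le r\rho(r)^4$.*

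*Proof:* (a) If $s_j\ge e_i$, then $\sigma-s_j\le4\nu(\ell_i)$ and $\sigma-s_i\ge\ell_i$. Otherwise block $j$ lies in a child $[s_i+\ell-\nu(\ell),s_i+\ell]$ of block $i$. Then $\sigma-s_j\le2\ell_j\le2\nu(\ell)$ and $\sigma-s_i\ge\ell/2$. Both cases give the claim.

(b) Write $\rho=\rho(r)$, and note that $\rho r\ge A$. On $[r,\rho^4r]$ we have $\rho(\cdot)\le\rho^{1.04}$. Therefore
$$\nu(\ell)\le\theta r,\quad1\le\theta\le\rho^{2.9}\quad\Longrightarrow\quad\ell\le\theta\rho^{1.1}r.\tag{6}$$

If $\ell_j\le\rho^{2.5}r$, let $k$ be the parent of $j$. Then $\sigma\le e_j+\ell_j\le e_k+\nu(\ell_k)$. Since $\ell_j=\nu(e_j-s_k)$, (6) gives $\sigma-s_k\le2\rho^{3.6}r\le\rho^4r$.

Otherwise $j$ has a preceding sibling of length at least $\ell_j/2$. Starting from it, pass to the rightmost child for as long as that child has length at least $\rho^{1.2}r$. We reach a block $k$ with $e_k=s_j$ and $\nu(\ell_k)<\rho^{1.2}r\le\ell_k$. By (6), $\ell_k\le\rho^{2.3}r$ and $\nu(\ell_k)>r$. Thus $\sigma\in I_k^1$ and $\sigma-s_k\le\ell_k+r\le\rho^4r$. ∎

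For $i\ge1$, let $\chi_i$ equal one on $I_i^2$ and decrease linearly to zero over the rest of $I_i^3$. Put $\hat a_i(\sigma)=\alpha(\sigma-s_i)\chi_i(\sigma)$ on $I_i^3$, and $\hat a_i=0$ elsewhere. At age $r$ we have $|\hat a_i'|\le4\rho(r)^6/\lambda(r)$, because $\nu(\ell_i)\ge\nu(r)/2$.

Let $a_i$ be the piecewise linear interpolant of $\hat a_i$ on the grid $\mathbb Z\cup\{s_0,\dots,s_M\}$. Then $a_i$ vanishes outside $I_i^4$, and (4) gives
$$|a_i-\hat a_i|\le1,\qquad|a_i'(s_i+r)|\le5\max\{R^6/\Gamma,\ \bar r^{-1/4}\}.\tag{7}$$

Draw $u_1,\dots,u_M$ independently and uniformly from the unit ball of $\mathbb R^m$. Set
$$c_i(\sigma)=\sum_{1\le k\le i}a_k(\sigma)u_k,\qquad\gamma=c_M.$$
The landscape $\mathcal P$ consists of:

- the *curve* $\{(\sigma,\gamma(\sigma)):\sigma\le S\}$, with heights $-\sigma$;
- for $0\le i\le M$, the *tube* $\{(\sigma,\eta):\sigma\in I_i^2,\ \|\eta-c_i(\sigma)\|\le b(\sigma-s_i)\}$, with heights $\sigma-2s_i+1$.

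Every height at time $\sigma$ is at least $\max\{-\sigma,-S\}$. Let $\mathcal E$ be the event that all the $c_i$ are $\frac1{20}$-Lipschitz.

**Lemma 5.3.** *(a) If $\sigma\in I_i^2$, then $\gamma(\sigma)$ and the sections at time $\sigma$ of all tubes $j>i$ lie within $b(\sigma-s_i)/4$ of $c_i(\sigma)$.*

*(b) $\mathbb P(\mathcal E)\ge0.99$.*

*Proof:* By Lemma 5.2(a), the ages of the blocks $j$ with $\sigma\in I_j^4$ decrease successively by factors of at least eight. By (5), at most one of these ages is below $A$.

(a) Put $r=\sigma-s_i$. If $r<A$, no later block has started. Otherwise at most $2+\log r$ later blocks contribute, and their ages are at most $r'=4\nu(r)$. The distance in question is at most
$$\tfrac43\alpha(r')+2+\log r+b(r')\le3\cdot4^{2/3}\rho(r)^{-1/6}b(r)+2+\log r\le b(r)/4,$$
where we used $b(r)\ge r^{2/3}$.

(b) Fix $i$ and an interior point of a grid cell. On that cell, $c_i'$ is constant and is a sum of at most $\log S$ terms $a_k'u_k$. The terms for which the second entry attains the maximum in (7) have total norm at most $20A^{-1/4}\le1/40$.

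Let $X$ be the sum of the other terms. Their squared coefficients add up to at most $25R^{12}\Gamma^{-2}\log S\le25/R$. Comparison with Gaussian moments gives $\mathbb E\exp(v^\top u_k)\le\exp(\|v\|^2/(2m))$. Chernoff's bound on a $\frac12$-net of the unit sphere then yields
$$\mathbb P(\|X\|>1/40)\le5^me^{-mR/320000}\le R^{-m}\le S^{-100}.$$
There are at most $3S^2$ relevant pairs of an index and a cell. ∎

We next define the coarser smoothing levels. For $\Lambda=1,2,4,\dots$, let $r_\Lambda$ be the unique solution of
$$r\rho(r)^4/\lambda(r)^2=8\Lambda.\tag{8}$$
The left side is strictly increasing in $r$. If $r_\Lambda\le\nu(A)$, as happens for $\Lambda=1$, put $\mathcal P_\Lambda=\mathcal P$. Otherwise let $\mathcal P_\Lambda$ consist of the ray, tube $0$, and the points of the other tubes at ages at least $r_\Lambda$. Let $F_\Lambda$ be the envelope of $\mathcal P_\Lambda$ with parameter $\Lambda$.

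**Lemma 5.4.** *For every realization, $F_1(0)-\inf F_1\le S$ and $|F_{2\Lambda}-F_\Lambda|\le100\Gamma^2\Lambda$.*

*Proof:* The origin carries height zero, so $F_1(0)\le0$. Also $F_1\ge-S$.

Let $p\in\mathcal P\setminus\mathcal P_\Lambda$ have time $\sigma$. Let $i$ be the last tube whose section at time $\sigma$ is retained. By Lemma 5.3(a), it contains the location $p$. We claim that its age is at most $r_\Lambda\rho(r_\Lambda)^4$.

If a later tube exists at time $\sigma$, apply Lemma 5.2(b) to the first such tube, with $r=r_\Lambda$. This gives an index $k\le i$, and the claim follows. If no later tube exists, then $p$ is on the curve and $i$ is the last block started by time $\sigma$. The claim then follows from (5).

By (8), the location $p$ therefore has a height in $\mathcal P_\Lambda$ of at most $h(p)+17\Gamma^2\Lambda$. Let $U_*(x)=\min_{p\in\mathcal P}\{h(p)+8\Gamma\|x-p\|\}$. We have $0\le8\Gamma\|v\|-\psi_\Lambda(v)\le32\Gamma^2\Lambda$. Also $0\le F-U\le16\Gamma^2\Lambda$ for any landscape, because $U$ is $8\Gamma$-Lipschitz. Hence $|F_\Lambda-U_*|\le33\Gamma^2\Lambda$, and the result follows. ∎

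**5.3. Stationary points.**

**Lemma 5.5.** *On $\mathcal E$, if the endpoint $(S,\gamma(S))$ of the curve is not active for $x$ at level $\Lambda=1$, then $\|\nabla F_1(x)\|>1/5$.*

*Proof:* Write $z(x)=(t,y)$. For an active point $p=(\sigma,\eta)$, put $(\tau,\zeta)=\nabla\psi_1(z-p)$. This is a positive multiple of $z-p$.

A curve point can be moved along the curve in both directions. The tip of a tube is never active, since the curve has a lower height there. Any other tube point can be moved backward in time within its tube, with lateral speed at most one. Minimality therefore gives
$$|1+\tau|\le\|\zeta\|/20\ \text{ on the curve},\qquad\tau+\|\zeta\|\ge1\ \text{ in a tube}.\tag{9}$$

Let $\omega$ be the unit vector along $y-\gamma(t)$, or zero if $y=\gamma(t)$. We claim that
$$|\tau|\le5\|\zeta\|\quad\Longrightarrow\quad\omega^\top\zeta\ge0.9\|\zeta\|.\tag{10}$$
Assume $\zeta\ne0$. Let $c$ and $\beta$ be the center and radius of the section containing $\eta$, with $c=\gamma(\sigma)$ and $\beta=0$ for the curve. The point $\eta$ is the projection of $y$ onto that section. Thus $\zeta$ points along $y-c$, and $\|y-c\|=\beta+\|y-\eta\|$. By Lemma 5.3(a),
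$$\|\gamma(t)-c\|\le\beta/4+|t-\sigma|/20\le\|y-c\|/4.$$
The angle between $\omega$ and $\zeta$ is therefore at most $\arcsin\frac14$, which proves (10).

Suppose first that every active curve point has $\|\zeta\|\ge1$. Then every active point satisfies $\tau/2+\omega^\top\zeta\ge1/4$, by (9) and (10):

- On the curve, $|\tau|\le1.05\|\zeta\|$, so the expression is at least $0.375\|\zeta\|$.
- In a tube with $|\tau|\le5\|\zeta\|$, it is at least $(1-\|\zeta\|)/2+0.9\|\zeta\|$.
- In a tube with $|\tau|>5\|\zeta\|$, we have $\tau\ge5/6$, and it is at least $0.3\tau$.

The inequality passes to convex combinations. Since $\|(\frac12,\omega)\|<5/4$, Lemma 5.1(a) gives the result.

Suppose now that an active curve point has $\|\zeta\|<1$. By (9), $z-p$ lies in the quadratic region of $\psi_1$, and
$$U(z)=-t+\tfrac12\big((1+\tau)^2+\|\zeta\|^2-1\big)<-t+\tfrac1{800}.$$
Any active point at distance $d$ from $z$ then satisfies $\psi_1(d)-d<1/800$, so $d<3$. An active tube point would give $U(z)\ge-t+1+\tau+\tau^2/2\ge-t+\frac12$, which is impossible. All active points are thus on the curve, and (9) gives $\tau\le-0.85$ for each of them. Hence $\|\nabla F_1(x)\|\ge0.85$. ∎

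**5.4. The information in one evaluation.** A point well inside an older tube can affect only nearby evaluations.

**Lemma 5.6.** *Assume $\mathcal E$. Let $r\ge\max\{\nu(A),r_\Lambda\}$, $\sigma\in I_k^1$, and $2r\le\sigma-s_k\le r\rho(r)^4$. Let $p\in\mathcal P_\Lambda$ have time $\sigma$ and belong to the curve or to a tube later than $k$. Then the ball of radius $2w(r)$ around $p$ lies in the retained part of tube $k$. If $p$ is active for $x$, this ball contains $x$ and all points active for $x$.*

*Proof:* Evaluate $w,\rho,\lambda$ at $r$. Since $\ell_k\ge r$, (4) gives $2w\le\nu(r)\le\min\{r,\nu(\ell_k)\}$. All times in the ball thus lie in $I_k^2$, at ages at least $r_\Lambda$. The inclusion follows from Lemma 5.3(a), because $b(\sigma-s_k)\ge4w$ and both $c_k$ and $b$ are $\frac1{20}$-Lipschitz.

By (8), $w/\Lambda\ge8\lambda$. Hence
$$\psi_\Lambda(w)\ge\tfrac w2\min\{w/\Lambda,8\Gamma\}\ge4r\rho^4>2r\rho^4+3w+1.\tag{11}$$

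Let $p$ be active and put $z=z(x)$. If $\|z-p\|\ge w$, move $p$ a distance $w$ toward $z$ and give it the height of tube $k$. The height increases by at most $2r\rho^4+w+1$. By convexity, the kernel term decreases by at least $\psi_\Lambda(w)$. This contradicts minimality, so $\|z-p\|<w$.

Now $z$ lies in the retained part of tube $k$. If $t$ is its time, then $U(z)\le-t+2r\rho^4+2w+1$. An active point at distance $d\ge w$ from $z$ would give
$$U(z)\ge-t+\psi_\Lambda(d)-d\ge-t+\psi_\Lambda(w)-w,$$
contradicting (11). All active points are therefore within $w$ of $z$, and Lemma 5.1(a) gives $\|x-z\|\le w/2$. ∎

Call a triple of integers $(j,i,r)$ *admissible* if
$$1\le j\le i\le M,\qquad r\ge\nu(A)/2,\qquad s_i+r\in I_i^2,\qquad i-j\le r^2.$$
A point $x=(t,y)$ *hits* this triple if $\|y-c_i(s_i+r)\|\le3b(r)$.

**Lemma 5.7.** *For each $j\in\{1,\dots,M\}$ there are functions $F_{\Lambda,j}$ and a subspace $V_j\subset\mathbb R^m$ with the following properties.*

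*(a) The subspace $V_j$ is determined by $u_1,\dots,u_{j-1}$ and has dimension at most $5A^2$. Given these vectors, all the values $F_{\Lambda,j}(t,y)$ are determined by $\|u_j\|$ and the projection of $u_j$ onto $V_j+\operatorname{span}\{y\}$.*

*(b) On $\mathcal E$, if $x$ hits no admissible triple with first entry $j$, then $F_\Lambda(x)=F_{\Lambda,j}(x)$ for all $\Lambda$, and $\|\nabla F_1(x)\|>1/5$.*

*Proof:* Divide the marked points of $\mathcal P_\Lambda$ into three classes.

- *Past* points belong to a tube $i<j$, or to the curve at a time at most $s_j$.
- *Future* points belong to the curve or to a tube $i\ge j$, at a time at least $s_{j+1}$.
- All other points are *present*.

Put $r_*=s_{j+1}-s_j$. Lemma 5.2 gives a non-random $k<j$ with $s_{j+1}\in I_k^1$ and
$$8r_*\le s_{j+1}-s_k\le r_*\rho(r_*)^4\le A^2.$$
Let $F^-$ be the envelope of the past points. Let $F^\circ$ be the envelope of the ray together with the retained points of the following sets:

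- the curve on $[s_k,s_{j+1}]$;
- tube $j$ up to time $s_{j+1}$;
- tubes $k,\dots,j-1$ up to time $s_{j+1}+r_*$.

Define $F_{\Lambda,j}=\min\{F^-,F^\circ\}$. Let $V_j$ be spanned by $u_{k+1},\dots,u_{j-1}$ and the values of $c_k$ at the grid points in $[s_k,s_{j+1}+r_*+1]$. There are at most $5A^2$ such vectors.

(a) The function $F^-$ depends only on $u_1,\dots,u_{j-1}$. Every center used in $F^\circ$ is the sum of a vector in $V_j$ and a multiple of $u_j$. Replacing $u_j$ by its image under an orthogonal map that fixes $V_j$ pointwise and fixes $y$ therefore leaves $F^\circ(t,y)$ unchanged. This proves (a).

(b) Write $x=(t,y)$. Suppose a future point $p=(\sigma,\eta)$ is active. Let $i$ be the least index at least $j$ with $\sigma\in I_i^2$; it exists by (5). Put $r=\sigma-s_i$.

If $i=j$, then $r\ge A$. If $i>j$, then $\sigma\notin I_{i-1}^2$, so $r\ge2\nu(A)$ by (5). Since $p$ is retained, we also have $r\ge r_\Lambda$.

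Lemma 5.2 gives $k'<i$ with $\sigma\in I_{k'}^1$ and $8r\le\sigma-s_{k'}\le r\rho(r)^4$. Minimality of $i$ forces $k'<j$. Thus $i-j\le r\rho(r)^4/A\le\lfloor r\rfloor^2$. Lemmas 5.3(a) and 5.6 now give
$$\|y-c_i(\sigma)\|\le b(r)+2w(r)\le2b(r).$$
Since $c_i$ and $b$ are $\frac1{20}$-Lipschitz, $x$ hits the admissible triple $(j,i,\lfloor r\rfloor)$. This is a contradiction.

So no future point is active. The endpoint of the curve is a future point, and Lemma 5.5 gives the gradient bound.

If no present point is active, Lemma 5.1(b) gives $F_\Lambda(x)=F^-(x)$. Otherwise apply Lemma 5.6 to an active present point, with $k$ and $r_*$. All active points then lie in the retained part of tube $k$, at times at most $s_{j+1}+r_*$. Tubes older than $k$ have larger heights there and are inactive. Hence $F_\Lambda(x)=F^\circ(x)$. Both $F^-$ and $F^\circ$ dominate $F_\Lambda$, so $F_\Lambda(x)=F_{\Lambda,j}(x)$ in either case. ∎

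**5.5. Worst case complexity.** A method chooses each query, and its output, as a measurable function of a random seed and the preceding answers.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Suppose $n\ge C$, $\kappa\ge C$, $\xi\le D/G$, and*
$$\log T\le c\,n\log(1+\kappa^2/n).\tag{12}$$
*For every randomized method using at most $cnT$ evaluations, there is an instance satisfying Assumption 4.1 on which it outputs a solution with probability at most $1/10$.*

*Proof:* **The instance.** Put $X=\kappa^2/n$ and choose
$$S=T/100,\qquad\Gamma=\kappa/100,\qquad R=\rho_0(1+X)^{1/26}.$$
Since $\sqrt{1+X}\log(1+X)\le X$, (12) gives $R^{13}\log S\le c\rho_0^{13}\kappa^2$. It also gives $\log S\le26cn\log R$. As $T\ge\kappa^2$, all of (3) holds for small $c$ and large $C$.

Let $\tilde F(\cdot,\Lambda)=F_1$ for $0\le\Lambda\le1$. For larger $\Lambda$, interpolate the $F_\Lambda$ linearly between consecutive powers of two. By Lemmas 5.1 and 5.4, the gradient of $\tilde F(\cdot,\Lambda)$ is bounded by $8\Gamma$ and is $(4/\Lambda)$-Lipschitz, and $\tilde F$ is $100\Gamma^2$-Lipschitz in $\Lambda$. Therefore
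$$\tilde f(x,\mu)=\frac{100\epsilon^2\xi}{G}\,\tilde F\Big(\frac{G(x-x_0)}{20\epsilon\xi},\frac\mu\xi\Big)$$
satisfies Assumption 4.1 for every realization. Gradients are multiplied by $5\epsilon$, so a solution corresponds to a point with $\|\nabla F_1\|\le1/5$.

We work in the normalized variables. We answer a query $x$ with the entire sequence $(F_\Lambda(x))_\Lambda$, which only helps the method. By averaging, it suffices to treat a fixed seed. We let the method query its output repeatedly once it has stopped, and we extend it arbitrarily to inconsistent lists of answers.

**A simulation.** Put $q=\lfloor m/4\rfloor$. We maintain a list of batches of queries and answers, initially empty. For $i=1,\dots,M$, do the following.

1. Continue the method from the current list for $q$ queries, answering with $(F_{\Lambda,i})_\Lambda$. Append these as batch $i$.
2. Whenever a query of some batch $j\le i$ hits an admissible triple $(j,i,r)$, delete from the list all batches with index at least $j$.

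Stage $i$ depends only on $u_1,\dots,u_i$. Deletions remove suffixes, so each surviving batch was generated from exactly the surviving batches before it. A surviving batch $j$ hits no triple with first entry $j$.

On $\mathcal E$, Lemma 5.7(b) therefore shows that the final list is an initial part of the true run. It also shows that no query in this list is a solution.

**The probability of a hit.** Put $d=\lfloor m/2\rfloor$. If $u$ is uniform in the unit ball and $W$ is a fixed $d$-dimensional subspace, then
$$\mathbb P(\operatorname{dist}(u,W)\le\delta)\le(2\delta)^{m/2},\qquad0\le\delta\le1.\tag{13}$$
Indeed, the event is contained in the product of a unit $d$-ball and an $(m-d)$-ball of radius $\delta$. The product of the two unit balls lies in an $m$-ball of radius $\sqrt2$.

Fix an admissible triple $(j,i,r)$. Let $W$ be spanned by $V_j$, the vector $c_{i-1}(s_i+r)$, and the components $y$ of the queries in batch $j$. Enlarge it by a fixed rule to dimension $d$. By (7), $a_i(s_i+r)\ge\alpha(r)/2$. A hit thus implies
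$$\operatorname{dist}(u_i,W)\le6\rho(r)^{-1/2}.$$

If $i>j$, then $u_i$ is independent of $W$, and (13) applies.

If $i=j$, condition on $u_1,\dots,u_{j-1}$ and $\|u_j\|$. By Lemma 5.7(a), Gram–Schmidt produces an orthonormal basis of $W$ in which each vector is determined by the coordinates of $u_j$ along the preceding ones. By rotational invariance and induction, the unobserved component of $u_j$ remains uniform on a sphere in the orthogonal complement. Hence the $d$ observed coordinates have the same joint law as $d$ fixed coordinates, and (13) applies again.

Batch $j$ therefore hits the triple with probability at most
$$\big(12\rho(r)^{-1/2}\big)^{m/2}\le\rho(r)^{-m/8}\le\max\{R^{-m/8},r^{-m/800}\}\le r^{-10},$$
where we used (3) and $r\le2S$.

**Counting the surviving batches.** Batch $k$ is deleted only because of a hit on a triple with $j\le k\le i$. For each $r$, there are at most $(r^2+1)^2$ such admissible triples. The deletion probability is thus at most
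$$\sum_{r\ge\nu(A)/2}4r^{-6}\le1/100.$$
By Markov's inequality and Lemma 5.3(b), with probability at least $9/10$ the event $\mathcal E$ holds and at least $M/2$ batches survive. In that case none of the first $qM/2$ queries of the true run is a solution. By (5), $qM/2\ge2cnT+1$ when $c$ is small enough. ∎

In these instances $f=\tilde f(\cdot,\xi)$. Taking $\xi=G/L$, the theorem therefore also applies to the smooth class of Assumption 2.1 when $LD\ge G^2$.

Let $\mathcal N$ be the least evaluation budget with which some randomized method solves every instance satisfying Assumption 4.1 with probability at least $1/2$.

**Corollary 5.1.** *Let $G=D=1$ and $\xi=\epsilon$. There are absolute constants $n_0$ and $\epsilon_0>0$ such that $\mathcal N=\Theta(n\epsilon^{-3})$ for all $n\ge n_0$ and $\epsilon\le\epsilon_0$.*

*Proof:* Here $T=\kappa^3$. Take $n_0\ge\max\{C,3/c\}$ and $\epsilon_0=1/n_0$. The right side of (12) increases with $n$, and at $n=n_0$ it is at least $3\log\kappa$. Apply Theorems 4.1 and 5.1. ∎

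**Corollary 5.2.** *Let $n,\kappa\ge C$ and $\xi\le D/G$. Under (12), $\mathcal N=\Theta(nT)$. On the other hand, $\mathcal N/(nT)\to0$, uniformly in the parameters, as*
$$\theta=\frac{\log T}{\min\{\kappa^2,\ n\log\kappa\}}\to\infty.$$

*Proof:* The first statement follows from Theorems 4.1 and 5.1. If the minimum is $\kappa^2$, the second follows from the first bound in Theorem 4.1.

Otherwise $\log T=\theta n\log\kappa\le\theta\kappa^2$. The logarithm of the second bound in Theorem 4.1 is then $\mathcal O(n\log(\theta\kappa))$. This is at most $\frac12\log T$ for large $\theta$. ∎

## 6. Conclusions

Under Assumption 4.1, and above an absolute dimension, bringing both the smoothing parameter and the smoothing gradient below a small $\epsilon$ costs $\Theta(n\epsilon^{-3})$ evaluations when $G=D=1$. When the two tolerances are separated, the cost remains linear in $1/\xi$ throughout the range (12). It becomes sublinear once $\log T$ is large compared with $\min\{\kappa^2,n\log\kappa\}$.

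Our constants are very large, and the gain in Theorem 3.1 appears only for extremely small $\xi$, so we make no claim about practical performance. The exact order of $\mathcal N$ beyond the threshold remains open. So does the factor $\mathcal O(\log\kappa)$ between the two thresholds when $n$ is slightly below $\kappa^2$.

## References

[1] S. Bubeck and D. Mikulincer. How to trap a gradient flow. *SIAM J. Comput.*, 53:803–824, 2024.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[3] A. Chaudhry and K. Scheinberg. On complexity of model-based derivative-free methods. arXiv:2510.14935, 2025.

[4] D. Davar and G. N. Grapiglia. TRFD: A derivative-free trust-region method based on finite differences for composite nonsmooth optimization. arXiv:2410.09165, 2024.

[5] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47:324–353, 1974.

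[6] R. Garmanjani, D. Júdice, and L. N. Vicente. Trust-region methods without using derivatives: Worst case complexity and the non-smooth case. Preprint 15–03, Department of Mathematics, University of Coimbra, 2015.

[7] R. Garmanjani and L. N. Vicente. Smoothing and worst case complexity for direct-search methods in non-smooth optimization. *IMA J. Numer. Anal.*, 33:1008–1028, 2013.

[8] J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms I*. Springer, Berlin, 1993.

[9] R. Hooke and T. A. Jeeves. "Direct search" solution of numerical and statistical problems. *J. ACM*, 8:212–229, 1961.

[10] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 102:1–15, 1990.

[11] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55:257–266, 1986.

[12] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 17:527–566, 2017.

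[13] W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[14] Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

[15] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 3:60–80, 1993.

[16] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[17] H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.
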